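\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rate-optimal estimation of drifts and local times in a discretely observed rank-based diffusion with common volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study $d$ Brownian particles with a common known volatility and rank-dependent drifts, in the stationary regime, observed over $N$ steps of length $h$. When the drifts are monotone in the rank, we determine the Fisher information matrix up to numerical constants, for all $d$ and $h$. The reciprocals of the mean gaps attain the information bound up to a numerical constant, although they ignore the names of the particles and the order of the observations. For bounded, uniformly stable drifts and $T=Nh\ge1$, we find the non-asymptotic minimax rate for each drift and for each collision local time per unit time. For the drift at a middle rank, the squared risk is of order $\min(1,1/T+d^2/N)$. In contrast, the discrete Tanaka estimator of the local times is inconsistent at every fixed lag when the drifts are monotone. The lower bounds come from a dimension-free inequality for the information in one transition of a Langevin diffusion with convex Lipschitz potential.
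\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 62C20; 60J55; 60J60; 60K35.

\section{Introduction}

Let $d\ge2$ and let $X=(X^1,\dots,X^d)$ solve
\begin{equation}\label{eq:model}
X^i_t=X^i_0+\int_0^t g_{r_s(i)}\vd s+\sigma W^i_t,\qquad i=1,\dots,d,\quad t\ge0.
\end{equation}
Here $W$ is a Brownian motion, $\sigma>0$, and $r_s(i)$ is the rank of particle $i$ at time $s$, rank $1$ being the highest. The drift is piecewise constant, with a threshold on each hyperplane $\{x_i=x_j\}$. Set
\[
\bar g=\frac1d\sum_{j=1}^d g_j,\qquad \lambda_k=\sum_{j\le k}(\bar g-g_j),\qquad\text{so that}\quad \lambda_0=\lambda_d=0,\quad g_k=\bar g+\lambda_{k-1}-\lambda_k .
\]
We call $g$ \emph{stable} if $\lambda_k>0$ for $0<k<d$. The particles then stay together, and the local time of collisions between ranks $k$ and $k+1$ grows like $2\lambda_kT$. We call $g$ \emph{monotone} if $g_1\le\dots\le g_d$ and these numbers are not all equal. Monotone drifts are stable. They include the Atlas model, where only the lowest particle has a drift.

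Mazzonetto and Pigato \cite{MP} ask how the drifts and the local time of a threshold diffusion can be estimated when the lag $h$ between observations does not vanish. For $d=2$, the difference $X^1-X^2$ is their model with opposite drifts and equal volatilities. For large $d$ their question cannot be avoided. Neighbours at rank $k$ exchange places in a time of order $\sigma^2/\lambda_k^2$, which is typically of order $d^{-2}$. A lag that is short for each particle is then very long for the ranks. This is the situation of daily data on a market with thousands of stocks.

We answer the question, up to constants, in the stationary regime with $\sigma$ known. Suppose that $g$ is monotone and that $X$ is observed over $N$ steps up to time $T=Nh$. For every $a\in\RR^d$, the information bound for the variance of an estimator of $\sum_ja_jg_j$ lies between $1/44$ and $12$ times
\begin{equation}\label{eq:intro}
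\frac{\sigma^2}{T}\sum_{j=1}^d a_j^2+\frac1N\sum_{k=1}^{d-1}\lambda_k^2\,(a_{k+1}-a_k)^2 .
\end{equation}
The first term is the variance under continuous observation, and the second is the price of sampling. The constants do not depend on $d$, $h$, $g$, $\sigma$ or $a$. An explicit estimator, built from the mean gaps between ranked particles, has an asymptotic variance in the same range.

We also obtain finite-sample minimax rates for each $g_k$ and each $\lambda_k$, over bounded and uniformly stable drifts and for $T\ge1$. Finally, we show that the discrete Tanaka estimator is biased at every lag when $g$ is monotone.

The main difficulty is the lower bound. The transition density is not explicit, the drift is discontinuous, and the data record how all the names were permuted during each step. We prove a general inequality which says that, for a convex Lipschitz potential, none of this carries more than a bounded multiple of the information in the marginal law.

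\paragraph{Related work.}
Rank-based diffusions are basic models of stochastic portfolio theory \cite{F,BFK,IPBKF}. For \eqref{eq:model}, reversibility and the exponential law of the gaps are proved in \cite{PP}. The usual calibration first estimates the collision local times, from the loss incurred by holding the top $k$ stocks over one step, and then deduces the drifts; see \cite[Chapter 5]{F} and \cite{IL}. In the scalar case, the corresponding estimators are those of \cite{LP,MP}. The relation between mean gaps and local times is classical \cite{BFK,FF}, so the formula for our estimator is not new. What we add is its risk and its optimality. We know of no earlier information bound or minimax rate for rank-based models that is uniform in the dimension and the lag.

\smallskip
The results we know for other discretely observed particle systems, such as \cite{AHPP,AMS}, let the lag tend to zero. Local asymptotic normality for ergodic diffusions with smooth coefficients is proved at high frequency in \cite{G}. At a fixed lag, minimax rates and local asymptotic normality for scalar diffusions are obtained in \cite{GHR,W}. These last three works concern a fixed dimension. The information in the marginal law of a Markov chain is studied in \cite{KSW}.

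\smallskip
Our proofs use three classical tools: the Bakry--\'Emery calculus and the reverse Poincar\'e inequality \cite{BGL}, the forward--backward decomposition of Lyons and Zheng \cite{LZ}, and the variance bounds of Kipnis and Varadhan \cite{KV}. We have not seen Theorem~\ref{th:convex} below in the literature.

\paragraph{Outline.}
Section~\ref{sec:results} contains the estimators, the results and some comments. The proofs are in Section~\ref{sec:proofs}.

\section{Estimators and convergence results}\label{sec:results}

Throughout, $g$ is stable. Write $X^{(1)}\ge\dots\ge X^{(d)}$ for the ranked particles, $Z^k=X^{(k)}-X^{(k+1)}$ for the gaps and $\bar X=d^{-1}\sum_iX^i$ for the centre of mass. The centred vector $Y=(X^i-\bar X)_i$ lives in $H=\{x\in\RR^d:\sum_ix_i=0\}$. It solves $\mathrm dY=-\nabla V(Y)\vd t+\sigma\vd W^H$, where $W^H$ is a Brownian motion in $H$ and
\begin{equation}\label{eq:V}
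V(x)=\sum_{k=1}^{d-1}\lambda_k\,(x_{(k)}-x_{(k+1)})=\sum_{j=1}^d(\bar g-g_j)\,x_{(j)} .
\end{equation}
The process $Y$ is reversible for the probability $\pi$ with density proportional to $e^{-2V/\sigma^2}$. Under $\pi$ the gaps are independent and exponential, with means $\sigma^2/(2\lambda_k)$ \cite{PP}. The centre of mass is an independent Brownian motion with drift $\bar g$ and variance $\sigma^2/d$.

We assume that $Y_0$ has law $\pi$ and that $\bar X_0=0$. We observe the full vectors $X_0,X_h,\dots,X_{Nh}$, names included, and set $T=Nh$. Except in Section~\ref{sec:vol}, $\sigma$ is known.

Let $D$ be the $(d-1)\times(d-1)$ matrix with $2$ on the diagonal, $-1$ next to it and $0$ elsewhere. Its inverse has positive entries, and
\[
\nu_k:=(D^{-1})_{kk}=\frac{k(d-k)}d\in\big[\tfrac12\min(k,d-k),\ \min(k,d-k)\big].
\]
Inequalities between symmetric matrices are meant in the sense of quadratic forms.

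\subsection{Drift parameters inference}

Our estimator is of moment type. With $\bar Z_k=N^{-1}\sum_{n=1}^NZ^k_{nh}$, set
\begin{equation}\label{eq:est}
\widehat\lambda_k=\frac{\sigma^2}{2\bar Z_k}\quad(0<k<d),\qquad \widehat\lambda_0=\widehat\lambda_d=0,\qquad
\widehat g_k=\frac{\bar X_T}{T}+\widehat\lambda_{k-1}-\widehat\lambda_k .
\end{equation}
Let $\cI_h$ be the Fisher information matrix for $\lambda=(\lambda_1,\dots,\lambda_{d-1})$ in one transition. That is, $\cI_h$ is the information in the conditional law of $X_h$ given $X_0$, averaged over $X_0$. Define
\[
\Sigma_h=\diag(\lambda_1^2,\dots,\lambda_{d-1}^2)+\frac{\sigma^2}{h}D^{-1}.
\]

\begin{theorem}\label{th:info}
Let $d\ge2$ and $h>0$.
\begin{enumerate}[i)]
\item If $g$ is stable, then $\widehat\lambda\to\lambda$ almost surely as $N\to\infty$, and $\sqrt N(\widehat\lambda-\lambda)$ converges in law to a centred Gaussian vector. We denote its covariance by $\Gamma_h$.
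\item If $g$ is monotone, then
\[
\tfrac1{44}\,\Sigma_h\ \le\ \cI_h^{-1}\ \le\ \Gamma_h\ \le\ 12\,\Sigma_h .
\]
\end{enumerate}
\end{theorem}

This gives \eqref{eq:intro}. Indeed, $\sum_ja_jg_j=\bar g\sum_ja_j+\langle c,\lambda\rangle$ with $c_k=a_{k+1}-a_k$, and $\langle c,D^{-1}c\rangle=|a|^2-(\sum_ja_j)^2/d$. Moreover $\bar X_T/T$ is efficient for $\bar g$, is independent of $Y$, and has variance $\sigma^2/(dT)$.

The next result holds for finite samples, so that $d$, $h$ and $N$ may vary together in any way with $T\ge1$. Let $\cG_K$ be the set of $g\in\RR^d$ such that
\[
|g_j|\le K\quad(1\le j\le d)\qquad\text{and}\qquad \lambda_j\ge\nu_j/K\quad(0<j<d).
\]
These drifts need not be monotone. Since $\lambda_j/\nu_j$ is the difference between the average of $g$ over the ranks $i>j$ and its average over the ranks $i\le j$, they satisfy $\nu_j/K\le\lambda_j\le2K\nu_j$.

\begin{theorem}\label{th:minimax}
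Let $\sigma=1$, $K\ge4$, $d\ge2$, $N\ge1$ and $T=Nh\ge1$. Below, the infima are over all estimators based on $X_0,\dots,X_{Nh}$, and $\asymp$ means equality up to factors that depend only on $K$.
\begin{enumerate}[i)]
\item For $1\le k\le d$ and $n_k=\min(k,d+1-k)$,
\[
\inf_{\widetilde g}\ \sup_{g\in\cG_K}\EE\big[(\widetilde g-g_k)^2\big]\ \asymp\ \min\Big(1,\ \frac1T+\frac{n_k^2}{N}\Big).
\]
\item For $0<k<d$,
\[
\inf_{\widetilde\lambda}\ \sup_{g\in\cG_K}\EE\big[(\widetilde\lambda-\lambda_k)^2\big]\ \asymp\ \frac{\nu_k}T+\min\bigg(\frac{\nu_k^2}{N},\ \Big(\frac{\nu_k^2}{N}\Big)^{2/3}\bigg).
\]
\end{enumerate}
The lower bounds already hold over the monotone elements of $\cG_K$. The rate in i) is attained by $\widehat g_k$, truncated to $[-K,K]$. The rate in ii) is attained by a truncated reciprocal of the mean of a block of neighbouring gaps.
\end{theorem}

\subsection{Volatility parameter inference}\label{sec:vol}

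If $\sigma$ is unknown and $N\ge2$, let $\widehat\sigma^2$ be $d/h$ times the unbiased sample variance of the increments of $\bar X$. Then $(N-1)\widehat\sigma^2/\sigma^2$ has the law $\chi^2_{N-1}$ and is independent of $Y$. Using $\widehat\sigma$ in \eqref{eq:est} therefore replaces $\Gamma_h$ by $\Gamma_h+2\lambda\lambda^{\top}$. This does not change the order of the variance for a single $\lambda_k$ or a single $g_k$, though it can for a general linear combination.

Similarly, suppose in Theorem~\ref{th:minimax} that $\sigma$ is only known to lie in $[1/K,K]$, and truncate $\widehat\sigma$ to this interval. The squared risks then increase by $O(1/N)$ in i) and by $O(\nu_k^2/N)$ in ii), apart from constant factors. So i) remains true, and ii) remains true when $N\ge\nu_k^2$.

\subsection{Local time estimation}

Let $p_t(k)$ be the name of the particle of rank $k$ at time $t$, and let $S^k=X^{(1)}+\dots+X^{(k)}$. The collision local time $L^k$ is the increasing process in the Tanaka formula
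\begin{equation}\label{eq:tanaka}
\mathrm dS^k_t=\sum_{j\le k}\vd X^{i}_t\big|_{i=p_t(j)}+\tfrac12\vd L^k_t ;
\end{equation}
see \cite{BFK}. Discretizing \eqref{eq:tanaka} gives
\[
\check L^k=2\sum_{n=0}^{N-1}\Big(S^k_{(n+1)h}-\sum_{j\le k}X^{p_{nh}(j)}_{(n+1)h}\Big),
\qquad
\check g_k=\frac1T\sum_{n=0}^{N-1}\Big(X^{p_{nh}(k)}_{(n+1)h}-X^{p_{nh}(k)}_{nh}\Big).
\]
The first is the analogue, in logarithmic prices, of the procedure in \cite{F}. For $d=2$ it is the statistic $L_{h,N}$ of \cite{MP}, applied to $X^1-X^2$. The second maximizes the discretized likelihood.

\begin{proposition}\label{pr:tanaka}
Let $0<k<d$ and $h>0$.
\begin{enumerate}[i)]
\item If $g$ is stable, then $\EE\big[(L^k_T/(2T)-\lambda_k)^2\big]\le\sigma^2\nu_k/T$.
\item If $g$ is monotone, then $\check L^k/(2T)$ converges almost surely, as $N\to\infty$, to a constant strictly smaller than $\lambda_k$.
\item If $g$ is monotone, then for every $N$,
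\[
\big|\EE[\check g_{k+1}-\check g_k]\big|\le\frac{\sigma\,(g_d-g_1)}{\lambda_k\sqrt{h}} .
\]
\end{enumerate}
\end{proposition}

By i), the upper bound of Theorem~\ref{th:minimax}-ii) also holds for the random target $L^k_T/(2T)$. We do not claim optimality for that target.

For an illustration of iii), take $d$ even, $\sigma=1$, and $g_j=-1$ or $+1$ according as $j\le d/2$ or $j>d/2$. The jump of $g$ at the middle rank equals $2$. The estimated jump has mean at most $4/(d\sqrt h)$, however long the record is.

\subsection{Derivation of the bounds and comments on the results}

\paragraph{An information inequality for convex potentials.}
Let $V$ be a Lipschitz function on $\RR^n$ with $\int e^{-2V}<\infty$. Let $Y$ be the stationary solution of
\begin{equation}\label{eq:langevin}
\mathrm dY_t=-\nabla V(Y_t)\vd t+\mathrm dW_t ,
\end{equation}
and let $\pi\propto e^{-2V}$ be its marginal law. For a Lipschitz function $f$, set
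\[
M^f_t=\int_0^t\nabla f(Y_s)\cdot\mathrm dW_s,\qquad I_h(f)=\EE\Big[\,\EE\big[M^f_h\mid Y_0,Y_h\big]^2\Big].
\]
By Girsanov's theorem, $-\EE[M^f_h\mid Y_0,Y_h]$ is the score at $\theta=0$ of one transition in the model with potential $V+\theta f$. So $I_h(f)$ is the Fisher information in the direction $f$.

\begin{theorem}\label{th:convex}
Suppose in addition that $V$ is convex. Then, for every dimension $n$, every $h>0$ and every Lipschitz $f$, we have $I_h(f)\le169\Var_\pi(f)$ and
\[
\EE\big[(f(Y_h)-f(Y_0))^2\big]\ \le\ I_h(f)\ \le\ 86\,\EE\big[(f(Y_h)-f(Y_0))^2\big].
\]
\end{theorem}

No smoothness, strong convexity or mixing time enters, and $V+\theta f$ need not be convex. The potential \eqref{eq:V} is convex when $g$ is monotone, since it is then the maximum of the linear forms $\sum_j(\bar g-g_j)x_{\tau(j)}$ over all permutations $\tau$.

\paragraph{Resolution in rank.}
Take $\sigma=1$ and $g\in\cG_K$. By Theorem~\ref{th:minimax}, the drift at a middle rank can be estimated at the rate $1/T$ of continuous observation when $h=O(d^{-2})$. It can be estimated with uniformly vanishing risk if and only if $T\to\infty$ and $N/d^2\to\infty$.

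Averages are easier. For monotone $g\in\cG_K$ and a triangular average over $w$ middle ranks, \eqref{eq:intro} is of order $1/(wT)+d^2/(Nw^3)$. Sampling thus costs only a constant factor as long as $w$ exceeds $d\sqrt h$, the order of the number of ranks that a particle crosses in one step.

\paragraph{The case of two particles.}
Proposition~\ref{pr:tanaka}-ii) disagrees with the first limit in \cite[Lemma 1]{MP}, in the version of March 2024. The fixed-lag consistency in Theorems 1 and 4 of that version relies on this limit. There is also a direct check. For a stationary scalar threshold diffusion $\xi$, the limit of $L_{h,N}/(Nh)$ is
\[
\tfrac2h\,\EE\big[|\xi_h|\mathbf 1_{\{\xi_0\xi_h<0\}}\big]\le\tfrac2h\,\EE|\xi_0| .
\]
It tends to $0$ as $h\to\infty$, so it cannot be a positive constant independent of $h$. This remark does not concern the high-frequency results of \cite{MP}.

\paragraph{What is not covered.}
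We do not treat rank-dependent volatilities, for which the invariant law is in general not explicit. We do not claim Theorem~\ref{th:info}-ii) without monotonicity. The numerical constants have not been optimized, and we do not claim that $\widehat\lambda$ is exactly efficient.

\section{Technical material and proofs}\label{sec:proofs}

Replacing $X$ by $X/\sigma$ replaces $g$ and $\lambda$ by $g/\sigma$ and $\lambda/\sigma$. We therefore take $\sigma=1$ from now on.

\subsection{Technical tools: generator and variance of time averages}

Consider \eqref{eq:langevin} with $V$ Lipschitz. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\pi)$. On smooth functions the generator is $\cA=\frac12\Delta-\nabla V\cdot\nabla$. The semigroup is $P_t=e^{-tA}$, where $A$ is the non-negative self-adjoint operator associated with the form $\frac12\|\nabla\psi\|^2$. The space $C_c^\infty$ is a core for this form. The chain $(Y_{nh})_n$ is reversible, and it is ergodic because its transition density is positive.

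\begin{lemma}\label{lem:var}
Let $\phi\in L^2(\pi)$ be centred, and suppose that $|\langle\phi,\psi\rangle|\le b\|\nabla\psi\|$ for all $\psi\in C_c^\infty$. Set $v_h(\phi)=\langle\phi,\coth(hA/2)\phi\rangle$. Then
\[
\Var\Big(\frac1{\sqrt N}\sum_{n=1}^N\phi(Y_{nh})\Big)\le v_h(\phi)\le\|\phi\|^2+\frac{4b^2}h ,
\]
and $N^{-1/2}\sum_{n=1}^N\phi(Y_{nh})$ converges in law to $\mathcal N(0,v_h(\phi))$.
\end{lemma}

\begin{proof}
The hypothesis says that $\langle\phi,A^{-1}\phi\rangle\le2b^2$. The covariances $\langle\phi,P_{nh}\phi\rangle$ are non-negative, and $1+2\sum_{n\ge1}e^{-nx}=\coth(x/2)\le1+2/x$ for $x>0$. The spectral theorem gives both inequalities. The convergence is the theorem of \cite{KV}: a centred additive functional of a stationary, ergodic, reversible chain satisfies the central limit theorem whenever its limiting variance is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{th:convex}}

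Write $M=M^f$ and $s(f)=\Var_\pi(f)^{1/2}$. For a function $F$ of two points, write $\|F\|_h^2=\EE[F(Y_0,Y_h)^2]$. We first prove that, for all $F\in C_c^\infty(\RR^{2n})$ and all bounded measurable $\phi$,
\begin{align}
\big|\EE[F(Y_0,Y_h)M_h]\big|&\le13\,\|F\|_h\,s(f),\label{eq:dual}\\
\EE[\phi(Y_h)M_h]&=2\langle\phi,(1-P_h)f\rangle .\label{eq:marg}
\end{align}
In Steps 1 and 2 we assume that $V$ and $f$ are smooth, with bounded derivatives of all positive orders. Then $P_tf$ and $P_t[F(x,\cdot)]$ have bounded derivatives of all positive orders, uniformly in $x$ and $t\le h$. This justifies the uses of It\^o's formula below. We may take $f$ centred, and we set $\tau=h/2$.

\medskip
\emph{Step 1: the first half of the interval.}
For smooth $\varphi,\psi$, define
\[
\cB(\varphi,\psi):=\cA(\nabla\varphi\cdot\nabla\psi)-\nabla\cA\varphi\cdot\nabla\psi-\nabla\varphi\cdot\nabla\cA\psi
=\sum_{i,j}\partial_{ij}\varphi\,\partial_{ij}\psi+2\,\nabla\varphi\cdot(\nabla^2V)\nabla\psi .
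\]
Since $V$ is convex, this bilinear form is non-negative at each point. In particular it satisfies the Cauchy--Schwarz inequality.

Let $\Phi_t=P_{h-t}[F(Y_0,\cdot)]$, which solves $\partial_t\Phi+\cA\Phi=0$. Inside expectations, all functions are evaluated at $Y_t$. It\^o's formula gives $F(Y_0,Y_h)=\Phi_0(Y_0)+\int_0^h\nabla\Phi_t(Y_t)\cdot\mathrm dW_t$. Hence
\begin{equation}\label{eq:iso}
\EE[F(Y_0,Y_h)M_\tau]=\int_0^\tau\EE[\nabla\Phi_t\cdot\nabla f]\vd t,\qquad
\int_0^h\EE|\nabla\Phi_t|^2\vd t\le\|F\|_h^2 .
\end{equation}
Moreover $\frac{\mathrm d}{\mathrm dt}\EE|\nabla\Phi_t|^2=\EE\,\cB(\Phi_t,\Phi_t)\ge0$. Comparing the value at time $\tau$ with the integral over $[\tau,h]$, we get
\begin{equation}\label{eq:rev}
\sup_{t\le\tau}\EE|\nabla\Phi_t|^2\le\frac{\|F\|_h^2}\tau,\qquad
\int_0^\tau\EE\,\cB(\Phi_t,\Phi_t)\vd t\le\frac{\|F\|_h^2}\tau .
\end{equation}

We now remove the gradient from $f$. Let $\chi=\int_0^\tau P_tf\vd t$, so that $f=P_\tau f-\cA\chi$. By It\^o's formula,
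\[
\frac{\mathrm d}{\mathrm dt}\EE[\nabla\Phi_t\cdot\nabla\chi]=\EE\big[\nabla\Phi_t\cdot\nabla\cA\chi+\cB(\Phi_t,\chi)\big].
\]
Substituting in \eqref{eq:iso} yields
\begin{equation}\label{eq:three}
\EE[F(Y_0,Y_h)M_\tau]=\int_0^\tau\EE[\nabla\Phi_t\cdot\nabla P_\tau f]\vd t
-\Big[\EE[\nabla\Phi_t\cdot\nabla\chi]\Big]_{t=0}^{t=\tau}+\int_0^\tau\EE\,\cB(\Phi_t,\chi)\vd t .
\end{equation}
The functions $P_\tau f$ and $\chi$ do not depend on $Y_0$, and $Y_t$ has law $\pi$. Their contributions can therefore be computed in $L^2(\pi)$. The spectral theorem and the inequalities $2xe^{-2x}\le1$ and $2(1-e^{-x})^2\le x$ give
\[
\tau\|\nabla P_\tau f\|^2\le s(f)^2,\qquad \|\nabla\chi\|^2\le\tau\,s(f)^2 .
\]
Since $\int\cA|\nabla\chi|^2\vd\pi=0$, we also have
\[
\int\cB(\chi,\chi)\vd\pi=-2\int\nabla\chi\cdot\nabla\cA\chi\vd\pi=4\|\cA\chi\|^2=4\|(1-P_\tau)f\|^2\le4s(f)^2 .
\]
By \eqref{eq:iso}, \eqref{eq:rev} and Cauchy--Schwarz, the three terms of \eqref{eq:three} are bounded by $1$, $2$ and $2$ times $\|F\|_h\,s(f)$, respectively. Thus
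\begin{equation}\label{eq:half}
\big|\EE[F(Y_0,Y_h)M_\tau]\big|\le5\,\|F\|_h\,s(f).
\end{equation}

\emph{Step 2: time reversal.}
The estimate \eqref{eq:rev} degenerates near time $h$, so we treat the second half of the interval backwards. The process $Y^*_t=Y_{h-t}$ has the same law as $Y$ on $[0,h]$. Let
\[
M^*_t=f(Y^*_t)-f(Y^*_0)-\int_0^t\cA f(Y^*_s)\vd s .
\]
The same formula without stars gives $M_t$. Therefore
\[
M_h=M_\tau+M^*_\tau+2\big(f(Y_h)-f(Y_\tau)\big),\qquad M_h=M^*_h+2\big(f(Y_h)-f(Y_0)\big).
\]
The bound \eqref{eq:half} applies to $M^*_\tau$, after exchanging the arguments of $F$. Also,
\[
\EE[(f(Y_h)-f(Y_\tau))^2]=2\langle f,(1-P_\tau)f\rangle\le2s(f)^2 .
\]
As $10+2\sqrt2<13$, the first identity gives \eqref{eq:dual}. The second gives \eqref{eq:marg}, because $\EE[M^*_h\mid Y_h]=0$.

\medskip
\emph{Step 3: removing the smoothness.}
Let $V_m$ and $f_m$ be the convolutions of $V$ and $f$ with a smooth, non-negative, compactly supported approximate identity. They satisfy the assumptions of Steps 1 and 2, and $V_m$ is convex. They converge uniformly to $V$ and $f$, and their gradients converge boundedly and almost everywhere.

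Let $\PP_m$, $\pi_m$ and $\cA_m$ be the stationary path law on $[0,h]$, the invariant law and the generator for $V_m$. By Girsanov's theorem, the relative entropy of $\PP$ with respect to $\PP_m$ is
\[
\int\log\frac{\mathrm d\pi}{\mathrm d\pi_m}\vd\pi+\frac h2\|\nabla V-\nabla V_m\|^2\longrightarrow0 .
\]
So $\PP_m\to\PP$ in total variation. Consider the path functional $R_m=f_m(Y_h)-f_m(Y_0)-\int_0^h\cA_mf_m(Y_t)\vd t$. It is bounded in $L^2(\PP_m)$, uniformly in $m$. Under $\PP$,
\[
R_m=\int_0^h\nabla f_m(Y_t)\cdot\mathrm dW_t+\int_0^h\big(\nabla f_m\cdot\nabla(V_m-V)\big)(Y_t)\vd t\longrightarrow M_h\quad\text{in }L^2(\PP).
\]
It follows that $\EE_m[GR_m]\to\EE[GM_h]$ for every bounded functional $G$. The measure $\pi$ has exponential tails because $V$ is convex, and $\mathrm d\pi_m/\mathrm d\pi\to1$ uniformly. So the right-hand sides of \eqref{eq:dual} and \eqref{eq:marg} converge too, and both relations hold for $V$ and $f$.

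\medskip
\emph{Step 4: conclusion.}
Taking the supremum over $F$ in \eqref{eq:dual} gives $I_h(f)\le169\Var_\pi(f)$. Jensen's inequality gives $I_h(f)\le h\|\nabla f\|^2$. Since $I_h^{1/2}$ is a seminorm,
\begin{equation}\label{eq:interp}
I_h(f)^{1/2}\le13\,s(f-\psi)+\sqrt h\,\|\nabla\psi\|
\end{equation}
for every Lipschitz $\psi$, and by density for every $\psi$ in the domain of the form. Choose $\psi=(1+hA)^{-1}f$. By Cauchy--Schwarz,
\[
I_h(f)\le171\Big(\|f-\psi\|^2+\frac h2\|\nabla\psi\|^2\Big)=171\Big\langle f,\frac{hA}{1+hA}f\Big\rangle\le171\langle f,(1-P_h)f\rangle .
\]
As $\EE[(f(Y_h)-f(Y_0))^2]=2\langle f,(1-P_h)f\rangle$, this proves the upper bound.

For the lower bound, extend \eqref{eq:marg} to $\phi\in L^2(\pi)$ and take $\phi=(1+P_h)^{-1}f$. The variable $G=\phi(Y_h)-P_h\phi(Y_0)$ satisfies
\[
\EE[G^2]=\langle f,\tanh(hA/2)f\rangle,\qquad \EE[GM_h]=2\langle f,\tanh(hA/2)f\rangle .
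\]
Since $G$ is a function of $(Y_0,Y_h)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tanh}
I_h(f)\ge4\langle f,\tanh(hA/2)f\rangle\ge2\langle f,(1-P_h)f\rangle .
\end{equation}
This is the lower bound.\qed

\subsection{The variance of the mean gaps}

We return to the potential \eqref{eq:V} on $H$. Under $\pi$, the variables $U_k=2\lambda_kZ^k$, $0<k<d$, are independent standard exponentials. Set $U_0=U_d=1$ and $\zeta_k=U_k-1$. Define
\[
\varepsilon_k=\frac1N\sum_{n=1}^N\zeta_k(Y_{nh}),\qquad\text{so that}\qquad\widehat\lambda_k=\frac{\lambda_k}{1+\varepsilon_k}.
\]
Let
\[
\rho^2=\max_{1<j<d}\ \nu_j\,\frac{(\lambda_j-\lambda_{j-1})^2}{\lambda_j^2},
\]
with $\rho=0$ if $d=2$.

\begin{lemma}\label{lem:gap}
Let $g$ be stable, $c\in\RR^{d-1}$ and $\phi_c=\sum_kc_k\lambda_k\zeta_k$. Then
\begin{equation}\label{eq:gap}
N\,\EE\Big[\Big(\sum_kc_k\lambda_k\varepsilon_k\Big)^2\Big]\le v_h(\phi_c)\le\sum_kc_k^2\lambda_k^2+\frac{4(1+\rho/\sqrt2)^2}{h}\,\langle c,D^{-1}c\rangle .
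\end{equation}
Moreover, $\rho\le1$ if $g$ is monotone, and $\rho^2\le8K^4$ if $g\in\cG_K$.
\end{lemma}

\begin{proof}
Clearly $\|\phi_c\|^2=\sum_kc_k^2\lambda_k^2$. Let $a\in\RR^d$ satisfy $\sum_ja_j=0$ and $a_k-a_{k+1}=c_k$. Then $|a|^2=\langle c,D^{-1}c\rangle$. By Lemma~\ref{lem:var}, it is enough to show that
\begin{equation}\label{eq:Hminus}
|\langle\phi_c,\psi\rangle|\le(1+\rho/\sqrt2)\,|a|\,\|\nabla\psi\|,\qquad\psi\in C_c^\infty(H).
\end{equation}
Averaging $\psi$ over permutations of the coordinates leaves the left-hand side unchanged and does not increase the right-hand side. So we may take $\psi$ to be a function of the gaps. Write $\partial_k$ for the derivative in the $k$-th gap, with $\partial_0=\partial_d=0$. Then
\[
|\nabla\psi|^2=\sum_{j=1}^d(\partial_j\psi-\partial_{j-1}\psi)^2=\langle\partial\psi,D\,\partial\psi\rangle .
\]

Integration by parts for the exponential law gives $\frac12\EE[U_k\,\partial_kG]=\lambda_k\EE[\zeta_kG]$. Apply this with $k=j$, $G=U_{j-1}\psi$, and with $k=j-1$, $G=U_j\psi$. For $1\le j\le d$ we obtain
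\[
\tfrac12\EE\big[U_{j-1}U_j(\partial_j\psi-\partial_{j-1}\psi)\big]
=\EE\Big[\big(\lambda_j\zeta_j-\lambda_{j-1}\zeta_{j-1}+(\lambda_j-\lambda_{j-1})\zeta_{j-1}\zeta_j\big)\psi\Big].
\]
Multiply by $a_j$ and sum over $j$. The linear terms add up to $\phi_c$. The quadratic terms vanish for $j\in\{1,d\}$, and we integrate the others by parts once more. This gives
\begin{equation}\label{eq:decomp}
\langle\phi_c,\psi\rangle=\frac12\sum_{j=1}^da_j\,\EE\big[U_{j-1}U_j(\partial_j\psi-\partial_{j-1}\psi)\big]-\EE\big[\langle\omega,\partial\psi\rangle\big],
\end{equation}
where $\omega\in\RR^{d-1}$ is the random vector with coordinates
\[
\omega_j=a_j\,\frac{\lambda_j-\lambda_{j-1}}{2\lambda_j}\,\zeta_{j-1}U_j .
\]
Since $\|U_{j-1}U_j\|\le2$, the first term of \eqref{eq:decomp} is at most $|a|\,\|\nabla\psi\|$ in absolute value.

For the second term, note that $\omega_1=0$. For $i<j$ we have $\EE[\omega_i\omega_j]=0$, because $\zeta_{i-1}$ is centred and independent of the other factors. Hence
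\[
\EE\langle\omega,D^{-1}\omega\rangle=\sum_j\nu_j\,\EE[\omega_j^2]=\frac12\sum_{1<j<d}a_j^2\,\nu_j\frac{(\lambda_j-\lambda_{j-1})^2}{\lambda_j^2}\le\frac{\rho^2}2|a|^2 .
\]
As $|\langle\omega,\partial\psi\rangle|\le\langle\omega,D^{-1}\omega\rangle^{1/2}|\nabla\psi|$, this proves \eqref{eq:Hminus}.

If $g$ is monotone, then $j\mapsto\lambda_j$ is concave and vanishes at $0$ and $d$. Therefore
\[
-\frac{\lambda_j}{d-j}\le\lambda_j-\lambda_{j-1}\le\frac{\lambda_j}j ,
\]
and $\rho\le1$. If $g\in\cG_K$, we use instead $|\lambda_j-\lambda_{j-1}|\le2K$, $\lambda_j\ge\nu_j/K$ and $\nu_j\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:info}}

By the ergodic theorem, $\varepsilon_k\to0$ almost surely. Since $\widehat\lambda_k-\lambda_k=-\lambda_k\varepsilon_k/(1+\varepsilon_k)$, Lemmas~\ref{lem:var} and~\ref{lem:gap} and the Cram\'er--Wold device prove i), with $\langle c,\Gamma_hc\rangle=v_h(\phi_c)$.

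Now let $g$ be monotone. Then $4(1+\rho/\sqrt2)^2<12$, so that $\Gamma_h\le12\,\Sigma_h$.

For $u\in\RR^{d-1}$ set $f_u(x)=\sum_ku_k(x_{(k)}-x_{(k+1)})$. Changing $\lambda$ into $\lambda+\theta u$ changes $V$ into $V+\theta f_u$ and does not affect $\bar X$. Hence $\langle u,\cI_hu\rangle=I_h(f_u)$. Also,
\begin{equation}\label{eq:fu}
f_u-\pi(f_u)=\sum_k\frac{u_k}{2\lambda_k}\zeta_k,\qquad
\Var_\pi(f_u)=\sum_k\frac{u_k^2}{4\lambda_k^2},\qquad |\nabla f_u|^2=\langle u,Du\rangle\quad\text{a.e.}
\end{equation}
The potential is convex, so we may apply \eqref{eq:interp} with $\psi=f_v$, for any $v\in\RR^{d-1}$. Since $(13/2)^2+1<44$,
\[
\langle u,\cI_hu\rangle\le44\min_v\Big\{\sum_k\frac{(u_k-v_k)^2}{\lambda_k^2}+h\langle v,Dv\rangle\Big\}=44\,\langle u,\Sigma_h^{-1}u\rangle .
\]
The last equality is the identity
\[
\min_v\big\{\langle u-v,P^{-1}(u-v)\rangle+\langle v,Q^{-1}v\rangle\big\}=\langle u,(P+Q)^{-1}u\rangle
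\]
for positive definite matrices $P$ and $Q$.

Finally, $\langle f_u,\phi_c\rangle=\frac12\langle u,c\rangle$ by \eqref{eq:fu}. So \eqref{eq:tanh} and Cauchy--Schwarz give
\[
\langle u,c\rangle^2\le4\langle f_u,\tanh(hA/2)f_u\rangle\,v_h(\phi_c)\le\langle u,\cI_hu\rangle\,\langle c,\Gamma_hc\rangle
\]
for all $u$ and $c$. This shows that $\cI_h$ is invertible and that $\cI_h^{-1}\le\Gamma_h$.\qed

\subsection{Proof of Theorem~\ref{th:minimax}}

Constants $C$ depend only on $K$. We write $e_j$ for the coordinate vectors of $\RR^{d-1}$, with $e_0=e_d=0$.

\medskip
\emph{Step 1: upper bound for $g_k$.}
The error of $\bar X_T/T$ has variance $1/(dT)$. The remaining error is
\[
(\widehat\lambda_{k-1}-\widehat\lambda_k)-(\lambda_{k-1}-\lambda_k)
=\frac{\lambda_k\varepsilon_k-\lambda_{k-1}\varepsilon_{k-1}+(\lambda_k-\lambda_{k-1})\,\varepsilon_{k-1}\varepsilon_k}{(1+\varepsilon_{k-1})(1+\varepsilon_k)} .
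\]
For $c=e_k-e_{k-1}$ we have $\langle c,D^{-1}c\rangle=1-1/d$. Moreover $\lambda_{k-1}$ and $\lambda_k$ are at most $2Kn_k$. Applying \eqref{eq:gap} to this $c$, and then to $c=e_j$, we get
\[
\EE\big[(\lambda_k\varepsilon_k-\lambda_{k-1}\varepsilon_{k-1})^2\big]\le C\Big(\frac{n_k^2}N+\frac1T\Big),\qquad
\EE[\varepsilon_j^2]\le C\Big(\frac1N+\frac1T\Big).
\]
On the event where $|\varepsilon_{k-1}|$ and $|\varepsilon_k|$ are at most $1/2$, the remaining error is at most $4|\lambda_k\varepsilon_k-\lambda_{k-1}\varepsilon_{k-1}|+4K|\varepsilon_k|$. The complementary event has probability at most $C(1/N+1/T)$. Truncation to $[-K,K]$ does not increase the total error and bounds it by $2K$. The upper bound in i) follows.

\medskip
\emph{Step 2: upper bound for $\lambda_k$.}
Let $x=\nu_k^2/N$, $w=\max(1,\lfloor x^{1/3}/2\rfloor)$ and $J=\{k,\dots,k+w-1\}$. We have $w-1\le\nu_k/2$ and $|\nu_j-\nu_k|\le|j-k|$. Hence $J\subset\{1,\dots,d-1\}$, and $\nu_k/2\le\nu_j\le3\nu_k/2$ for $j\in J$. Set
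\[
R=\frac2w\sum_{j\in J}\bar Z_j=\frac1w\sum_{j\in J}\frac{1+\varepsilon_j}{\lambda_j}.
\]
Since $|\lambda_j-\lambda_k|\le2K|j-k|$, we have $|\EE R-1/\lambda_k|\le C(w-1)/\nu_k^2$. For the variance, apply \eqref{eq:gap} with $c_j=\mathbf 1_{\{j\in J\}}/(w\lambda_j^2)$. The triangle inequality gives $\langle c,D^{-1}c\rangle^{1/2}\le\sum_jc_j\sqrt{\nu_j}\le C\nu_k^{-3/2}$. Therefore
\[
\Var R\le\frac C{\nu_k^4}\Big(\frac xw+\frac{\nu_k}T\Big).
\]
Let $\widetilde\lambda$ be $1/R$ truncated to $[\nu_k/K,2K\nu_k]$. Then $|\widetilde\lambda-\lambda_k|\le C\nu_k^2|R-1/\lambda_k|$, and
\[
\EE\big[(\widetilde\lambda-\lambda_k)^2\big]\le C\Big((w-1)^2+\frac xw+\frac{\nu_k}T\Big)\le C\Big(\min(x,x^{2/3})+\frac{\nu_k}T\Big).
\]

\emph{Step 3: a segment of monotone drifts.}
Fix $0<k<d$, an integer $1\le w\le\min(k,d-k)$ and a number $0<\delta\le w$. For $\theta\in[0,1]$, take $\bar g=0$ and
\[
\lambda^\theta=\nu+D^{-1}(e_{k-w}+e_{k+w})+\theta u,\qquad u_j=\delta\,\big(1-|j-k|/w\big)^+,
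\]
where $\nu=(\nu_j)_{0<j<d}$. In general $(D\lambda)_j=g_{j+1}-g_j$. Here
\[
D\lambda^\theta=\frac2d(1,\dots,1)+\Big(1-\frac{\theta\delta}w\Big)(e_{k-w}+e_{k+w})+\frac{2\theta\delta}w\,e_k .
\]
The coordinates of this vector are positive and their sum is at most $4$. So the corresponding drift is monotone and bounded by $4$. Since $\lambda^\theta_j\ge\nu_j$, it belongs to $\cG_K$.

By concavity of $j\mapsto\nu_j$ we have $u_j\le\delta\nu_j/\nu_k$. Consequently
\begin{equation}\label{eq:tent}
\sum_j\frac{u_j^2}{(\lambda^\theta_j)^2}\le\frac{2w\delta^2}{\nu_k^2},\qquad\langle u,Du\rangle=\frac{2\delta^2}w .
\end{equation}

\emph{Step 4: the information in the whole sample.}
The law of $\bar X$ does not depend on $\theta$. The likelihood ratio of the path of $Y$ on $[0,T]$, with respect to $\theta=0$, is
\[
\frac{\mathrm d\pi_\theta}{\mathrm d\pi_0}(Y_0)\,\exp\Big(-\theta M_T^{f_u}-\frac{\theta^2T}2\langle u,Du\rangle\Big).
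\]
Its derivative in $\theta$ is dominated by an integrable variable, because $f_u\ge0$ and $M^{f_u}$ is a multiple of a Brownian motion. Its conditional expectation $q_\theta$ given the sample is thus positive and continuously differentiable in $\theta$. The score $\partial_\theta\log q_\theta$ is the conditional expectation, under $\theta$, of the score of the path.

By the Markov property, this score is the sum of $-2(f_u(Y_0)-\pi_\theta(f_u))$ and the $N$ transition scores. These terms are martingale differences. The information in the sample is therefore
\[
\mathcal J_\theta=4\Var_{\pi_\theta}(f_u)+N\,I_h(f_u),
\]
where $I_h$ is computed at $\lambda^\theta$. By Step 3, Theorem~\ref{th:convex} applies at every $\theta\in[0,1]$. Together with $I_h(f)\le h\|\nabla f\|^2$, \eqref{eq:fu} and \eqref{eq:tent}, it gives
\[
\mathcal J_\theta\le\frac{2w\delta^2}{\nu_k^2}+\min\Big(\frac{85\,Nw\delta^2}{\nu_k^2},\frac{2T\delta^2}w\Big)
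\le100\,\delta^2\min\Big(\frac{Nw}{\nu_k^2},\frac Tw\Big).
\]
In the last step we used $w\le2\nu_k$ and $T\ge1$. Now choose
\begin{equation}\label{eq:delta}
\delta^2=\frac1{100}\min\bigg(w^2,\ \max\Big(\frac{\nu_k^2}{Nw},\frac wT\Big)\bigg).
\end{equation}
Then $\mathcal J_\theta\le1$, so that
\[
\|\sqrt{q_1}-\sqrt{q_0}\|_{L^2}\le\frac12\int_0^1\sqrt{\mathcal J_\theta}\vd\theta\le\frac12 .
\]
The laws of the sample at $\theta=0$ and $\theta=1$ are therefore at total variation distance at most $1/2$. By Le Cam's two-point argument \cite[Chapter 2]{T}, a real parameter whose values at these two points differ by $\delta$ has minimax squared risk at least $\delta^2/16$.

\medskip
\emph{Step 5: choice of $w$.}
The two values of $\lambda_k$ differ by $\delta$. With $w=\min(k,d-k)$, \eqref{eq:delta} gives $\delta^2\ge\nu_k/(100\,T)$. With $x=\nu_k^2/N$ and $w=\max(1,\lfloor x^{1/3}\rfloor)$, which is at most $\min(k,d-k)$, it gives $\delta^2\ge\min(x,x^{2/3})/400$. These two bounds prove the lower bound in ii).

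With $w=1$, both $g_k$ and $g_{k+1}$ change by $\delta$, and $100\,\delta^2=\min(1,\max(\nu_k^2/N,1/T))$. Since $n_k\le4\nu_k$, this proves the lower bound in i) for $k<d$. For $g_d$, use $k=d-1$.\qed

\subsection{Proof of Proposition~\ref{pr:tanaka}}

i) By \eqref{eq:tanaka}, the stationary process $G=S^k-k\bar X$ satisfies
\[
G_T-G_0=M_T+\tfrac12L^k_T-\lambda_kT ,
\]
where $M$ is a martingale with bracket $\nu_kt$. The local time is a limit of occupation times, so it is unchanged by time reversal. The reversed process therefore gives $G_0-G_T=M_T^*+\frac12L^k_T-\lambda_kT$, where $M_T^*$ has the same law as $M_T$. Adding the two identities gives $\frac12L^k_T-\lambda_kT=-\frac12(M_T+M_T^*)$. The second moment of this variable is at most $\nu_kT$.

\medskip
ii) By stationarity and \eqref{eq:model},
\begin{equation}\label{eq:mean}
\EE[\check g_j]=\frac1h\int_0^h\EE\big[g_{r_t(p_0(j))}\big]\vd t .
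\end{equation}
Moreover $\frac12\check L^k=S^k_T-S^k_0-T\sum_{j\le k}\check g_j$. By the ergodic theorem, $\check L^k/(2T)$ converges almost surely to
\[
k\bar g-\sum_{j\le k}\EE[\check g_j]=\lambda_k-\frac1h\int_0^h\EE\Big[\sum_{j\le k}g_{r_t(p_0(j))}-\sum_{j\le k}g_j\Big]\vd t .
\]
The bracket is non-negative, because $g_1,\dots,g_k$ are the $k$ smallest drifts. It equals $\lambda_k+\lambda_{d-k}>0$ when the order of the particles at time $t$ is the reverse of their order at time $0$. This event has positive probability for each $t>0$.

\medskip
iii) Let $i=p_0(k)$ and $j=p_0(k+1)$, and let $\tau$ be the first time at which $X^i=X^j$. By the strong Markov property and uniqueness in law, these two particles are exchangeable after $\tau$. Hence
\[
\big|\EE[g_{r_t(j)}-g_{r_t(i)}]\big|\le(g_d-g_1)\,\PP(\tau>t).
\]
Before $\tau$, monotonicity gives $X^i_t-X^j_t\le Z^k_0+W^i_t-W^j_t$. The process $W^i-W^j$ is a Brownian motion of variance $2$, and the density of its value at time $t$ is at most $1/(2\sqrt t)$. By the reflection principle,
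\[
\PP(\tau>t)\le\PP\big(|W^i_t-W^j_t|\le Z^k_0\big)\le\frac{\EE[Z^k_0]}{\sqrt t}=\frac1{2\lambda_k\sqrt t}.
\]
Inserting this in \eqref{eq:mean} completes the proof.\qed

\end{document}
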